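# Finite termination of Newton's method for barrier functions on polytopes by a choice of stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Criteria with a barrier term are commonly minimized by Newton's method with a line search. We determine how few iterations the best stepsizes allow when the domain is a bounded polytope of $\mathbb R^n$. For an analytic convex objective and a logarithmic, entropy, power or inverse barrier, and from almost every starting point, there are positive stepsizes that reach the exact minimizer in $n+1$ iterations. This count is independent of the number of constraints, the barrier parameter and the conditioning. For the logarithmic barrier and a convex polynomial objective, $2n+1$ iterations suffice from every starting point.

These steps need not decrease the criterion. However, for linear programs with the logarithmic barrier, almost every cost and starting point, and a small enough barrier parameter, the $n+1$ steps can be descent steps, within any prescribed relative error of the exact line search. The count $n+1$ is optimal for $n\ge2$, and no bound in terms of $n$ holds on a disk. The stepsizes depend on the minimizer, so these are existence results and do not give a faster solver.

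**Key words.** barrier function, line search, Newton's method, finite termination, linear programming

**AMS subject classifications.** 90C51, 90C05, 65K05

## 1. Introduction

We consider the minimization of a criterion

$$F(x)=P(x)+\mu B(x),\qquad B(x)=\sum_{i=1}^m\kappa_i\,\psi(s_i(x)),\tag{1.1}$$

where $\mu,\kappa_i>0$, the slacks $s_i(x)=a_i^Tx+\rho_i$ are affine, and the domain

$$\mathcal C=\{x\in\mathbb R^n\mid s_i(x)>0,\ i=1,\dots,m\}$$

is nonempty and bounded. The barrier depends on an exponent $q\ge1$:

$$\psi'(u)=\log u\quad(q=1),\qquad \psi'(u)=-\frac{u^{1-q}}{q-1}\quad(q>1).\tag{1.2}$$

Thus $\psi''(u)=u^{-q}$. Up to a positive factor and an affine term, $\psi$ is the entropy $u\log u$ for $q=1$, the power $-u^{2-q}$ for $1<q<2$, the logarithmic barrier for $q=2$, and an inverse barrier for $q>2$.

Newton's method generates the iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-\nabla^2F(x_k)^{-1}\nabla F(x_k),\tag{1.3}$$

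and leaves the stepsize $\alpha_k>0$ to a line search. Chouzenoux, Moussaoui and Idier [5] designed a majorize-minimize (MM) line search for the barriers with $1\le q\le2$. In their quadratically constrained experiment, changing only the line search lowers the mean number of Newton iterations from 283.5 (backtracking) or 134.9 (damping) to 66.2. This raises the question of how much of the cost of a barrier method is due to its directions, and how much to its stepsizes.

We answer this question for linear constraints.

1. If $P$ is convex and analytic near $\overline{\mathcal C}$, then from almost every $x_0$, suitable stepsizes reach the minimizer exactly in $n+1$ iterations (Theorem 5.1).
2. If $P$ is linear and $q=2$, then for almost every cost and starting point, and for small $\mu$, these can be nearly exact line search steps (Theorem 5.2).
3. If $P$ is a convex polynomial and $q=2$, then $2n+1$ iterations suffice from every $x_0$ (Theorem 5.3).
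4. For $n\ge2$, the count $n+1$ cannot be lowered, even for approximate minimization (Theorem 6.1).

In items 1 and 3, the criterion may increase along the way.

The construction uses the singularity of the barrier. The Newton direction multiplies all very small slacks of comparable size by nearly the same factor, so their ratios are preserved. Each stepsize can make one more slack small and set its ratio to the others. After $n$ steps, the iterate is close to a vertex, and these ratios aim the next direction at any point we choose.

Section 2 states the problem and reviews known bounds. The stepsizes are constructed in §3 and analysed in §4. The termination results follow in §5, and §6 gives two examples that show their limits.

## 2. Line search strategies

### 2.1. Problem statement

We allow the slightly more general direction

$$d(x)=-D(x)^{-1}\nabla F(x),\qquad D(x)=M(x)+\mu\nabla^2B(x).\tag{2.1}$$

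**Assumption 2.1.** *The function $P$ and the symmetric matrix $M$ are real analytic on a neighbourhood of $\overline{\mathcal C}$, and $M$ is positive semidefinite on $\overline{\mathcal C}$.*

This assumption holds throughout. Newton's method corresponds to a convex $P$ and $M=\nabla^2P$. For a nonconvex $P$, one may take for $M$ the curvature of a convex quadratic majorant.

Since $\mathcal C$ is bounded, the $a_i$ span $\mathbb R^n$ and the slacks are bounded. Hence $D$ is uniformly positive definite on $\mathcal C$. Since $\psi'(0^+)=-\infty$, the criterion has a global minimizer in $\mathcal C$. In the convex case it is unique, and we denote it by $x^*$.

A *run of length $N$* is a sequence $x_0,\dots,x_N\in\mathcal C$ with $x_{k+1}=x_k+\alpha_kd(x_k)$ and $\alpha_k>0$. We look for short runs that end at a minimizer. The polytope may be degenerate, and constraints may be redundant.

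### 2.2. Known iteration bounds

Line searches adapted to barriers were proposed by Murray and Wright [15] and in [5]. Both papers warn against iterates that come too close to the boundary.

When $F/\mu$ is self-concordant, damped Newton steps reach accuracy $\delta$ in $O(\Delta+\log\log(1/\delta))$ iterations, where $\Delta=(F(x_0)-F(x^*))/\mu$ [16, 4]. Hildebrand [13] optimizes the length of a single step near the minimizer. For linear programs, dividing $\mu$ by a fixed factor costs $O(m)$ Newton iterations when done at once [11, 9], and $O(\sqrt m)$ when done gradually [16]. The bounds of [8] for inverse barriers are not polynomial. The recent bound of [12], for regularized Newton steps with backtracking on general convex constraints, grows as a power of the inverse accuracy.

Lower bounds include the examples of Todd and Ye [17] and the redundant Klee–Minty cubes of [10]. In [1, 2], path-following methods need exponentially many iterations in the dimension, on programs with very large coefficients. These results restrict the stepsizes or confine the iterates to a neighbourhood of the central path. Our theorems show that, for the primal Newton direction, some such restriction is necessary for any lower bound above $2n+1$. To our knowledge, no bound depending on $n$ alone was known for any choice of stepsizes.

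The closest earlier work is that of Megiddo and Shub [14]. They extended interior point vector fields to the faces of a polytope, and used the extension to produce long trajectories near the boundary. The use of limiting fields on faces is their idea, and Lemma 4.1 is a version of it for the barriers (1.2). What we add is the control of the slack ratios by the stepsizes, and the description of the reachable set.

As in bounds on circuit diameters [7], the short path is built with knowledge of its endpoint. The classical analogue for quadratics is the $n$-step termination of the gradient method when its stepsizes are the inverse eigenvalues of the Hessian.

## 3. Proposed line search strategy

### 3.1. Directions on the faces

For a nonempty face $G$ of $\overline{\mathcal C}$, let $G^\circ$ be its relative interior, and set

$$I(G)=\{i\mid s_i=0\text{ on }G\},\qquad T_G=\{v\mid a_i^Tv=0,\ i\in I(G)\}.$$

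Define $B_G$, $F_G$ and $D_G$ by deleting the terms indexed by $I(G)$ from $B$, $F$ and $D$. They are analytic near $G^\circ$, and $D_G$ is positive definite on $T_G$. For $y\in G^\circ$, let $d_G(y)$ be the unique vector such that

$$d_G(y)\in T_G,\qquad D_G(y)d_G(y)+\nabla F_G(y)\perp T_G.\tag{3.1}$$

This is the direction (2.1) for the restriction of $F_G$ to the affine hull $\operatorname{aff}G$. That restricted problem has the same form as (1.1).

We define *regular* points by induction on the dimension. Vertices are regular. If $\dim G\ge1$, a point $y\in G^\circ$ is regular when $d_G(y)\ne0$ and the ray from $y$ along $d_G(y)$ leaves $G$ at a regular point in the relative interior of a facet of $G$.

A regular $x_0\in\mathcal C$ therefore determines faces $\overline{\mathcal C}=G_0\supset\dots\supset G_n$, with $\dim G_k=n-k$, and points $y_k\in G_k^\circ$ such that

$$y_0=x_0,\qquad y_{k+1}=y_k+\beta_kd_{G_k}(y_k),\qquad\beta_k>0.\tag{3.2}$$

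Choose $i_k\in I(G_k)\setminus I(G_{k-1})$ for $k=1,\dots,n$. Then

$$\operatorname{aff}G_k=\{x\mid s_{i_1}(x)=\dots=s_{i_k}(x)=0\}.\tag{3.3}$$

### 3.2. Computing the stepsizes

The strategy has two parameters, a target $z\in\mathcal C$ and a depth $\varepsilon>0$. Normalize the slacks by

$$u_i(x)=s_i(x)/s_i(z),\qquad b_i=a_i/s_i(z).$$

Each stepsize solves one scalar linear equation, given in Table 3.1.

| Iteration | Condition on $x_{k+1}$ | Stepsize $\alpha_k$ |
|---|---|---|
| $k=0$ | $u_{i_1}=\varepsilon$ | $\dfrac{\varepsilon-u_{i_1}(x_0)}{b_{i_1}^Td_0}$ |
| $1\le k<n$ | $u_{i_{k+1}}=u_{i_1}$ | $\dfrac{u_{i_{k+1}}(x_k)-u_{i_1}(x_k)}{(b_{i_1}-b_{i_{k+1}})^Td_k}$ |
| $k=n$ | $u_{i_1}=1$ | $\dfrac{1-u_{i_1}(x_n)}{b_{i_1}^Td_n}$ |

**Table 3.1.** *Stepsizes from a regular starting point, with $d_k=d(x_k)$.*

## 4. Analysis of the stepsize series

### 4.1. The direction near a face

**Lemma 4.1.** *Let $G$ be a proper face and $y\in G^\circ$. Consider sequences $x\to y$, with $x\in\mathcal C$, and $\tau\to0^+$, such that $s_i(x)/\tau$ has a finite positive limit for each $i\in I(G)$. Set $\theta=1/(q-1)$ if $q>1$, and $\theta=\log(1/\tau)$ if $q=1$. Then*

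$$d(x)\to d_G(y),\qquad a_i^Td(x)=\theta\,s_i(x)(1+o(1))\quad(i\in I(G)).\tag{4.1}$$

*Proof.* Let $e$ be the orthogonal projection of $x-y$ on $T_G^\perp$. For $i\in I(G)$ we have $a_i^Te=s_i(x)$, and these $a_i$ span $T_G^\perp$. Hence $e=O(\tau)$ and $\theta e\to0$. Write $D=K+D_G$, where

$$K=\mu\sum_{i\in I(G)}\kappa_is_i(x)^{-q}a_ia_i^T.$$

By (1.2), $\nabla F=\nabla F_G-\theta Ke+r$. Here $r=0$ if $q>1$, and

$$r=\mu\sum_{i\in I(G)}\kappa_i\log(s_i(x)/\tau)\,a_i$$

if $q=1$. In both cases $r$ is bounded and lies in $T_G^\perp$. The vector $w=d(x)-\theta e$ satisfies

$$(K+D_G)w=-\nabla F_G-r-\theta D_Ge.\tag{4.2}$$

The right side is bounded and $D$ is uniformly positive definite. So $w$ is bounded, and then so is $Kw$.

The matrix $K$ vanishes on $T_G$, and its eigenvalues on $T_G^\perp$ are at least a constant times $\tau^{-q}$. The component of $w$ in $T_G^\perp$ is therefore $O(\tau^q)=o(\theta\tau)$. This proves the second assertion.

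Every limit point of $w$ lies in $T_G$. Projecting (4.2) on $T_G$ shows that it satisfies (3.1). Hence $w\to d_G(y)$, and $d(x)$ has the same limit. □

### 4.2. Behaviour of the iterates

**Property 4.1.** *Let $x_0$ be regular and $Z\subset\mathcal C$ compact. For all small $\varepsilon$ and all $z\in Z$, Table 3.1 defines a run of length $n+1$, with nonzero directions, that depends continuously on $z$. As $\varepsilon\to0$, uniformly in $z\in Z$,*

$$x_k\to y_k\quad(1\le k\le n),\qquad x_{n+1}-z\to0.$$

*Proof.* By compactness, it is enough to argue along arbitrary sequences $\varepsilon\to0$ and $z\to\bar z\in Z$. Put $\tau_k=u_{i_1}(x_k)$. We prove by induction on $k=1,\dots,n$ that $x_k$ is eventually defined, with $\tau_k>0$, and that

$$x_k\to y_k,\qquad u_i(x_k)/\tau_k\to1\quad(i\in I(G_k)).\tag{4.3}$$

These relations imply that eventually $x_k\in\mathcal C$, because the other slacks are positive at $y_k$. They also imply $\tau_k\to0$.

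It suffices to check the ratios for $i=i_1,\dots,i_k$. Indeed, by (3.3), each $u_i$ with $i\in I(G_k)$ is a linear combination of $u_{i_1},\dots,u_{i_k}$, with coefficients bounded for $z\in Z$. Evaluation at $z$ shows that these coefficients sum to one.

For $k=1$, we have $b_{i_1}^Td_0<0$, $\alpha_0\to\beta_0$ and $\tau_1=\varepsilon$. So (4.3) holds.

Assume (4.3) for some $k\le n$. Lemma 4.1 with $\tau=\tau_k$ gives

$$d_k\to d_{G_k}(y_k),\qquad b_i^Td_k=\theta\tau_k(1+o(1))\quad(i\in I(G_k)).\tag{4.4}$$

Suppose first that $k<n$. The numerator of $\alpha_k$ tends to $s_{i_{k+1}}(y_k)/s_{i_{k+1}}(\bar z)>0$. By (3.2), its denominator tends to the same number divided by $\beta_k$. Hence $\alpha_k\to\beta_k>0$ and $x_{k+1}\to y_{k+1}$. Since $\alpha_k\theta>0$, (4.3) and (4.4) give

$$u_i(x_{k+1})=\tau_k(1+\alpha_k\theta)(1+o(1))\quad(i\in I(G_k)).$$

Thus $\tau_{k+1}>0$, and the ratios for $i_1,\dots,i_k$ still tend to one. The ratio for $i_{k+1}$ equals one by construction. This completes the induction.

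For $k=n$, (4.4) gives $\alpha_n>0$ and $\alpha_n\theta\tau_n\to1$. Therefore $u_{i_l}(x_{n+1})\to1$ for $l=1,\dots,n$. The functions $s_{i_1},\dots,s_{i_n}$ are affine coordinates on $\mathbb R^n$, so $x_{n+1}\to\bar z\in\mathcal C$.

Continuity in $z$ follows because no denominator vanishes. □

### 4.3. Almost every point is regular

We first recall a consequence of Brouwer's theorem.

**Lemma 4.2.** *Let $h$ be continuous on a closed ball of radius $r$, with $\|h(x)-x\|\le r/2$. Then its image contains the concentric ball of radius $r/2$.*

*Proof.* For $w$ in the smaller ball, the map $x\mapsto x-h(x)+w$ sends the larger ball into itself. It therefore has a fixed point. □

The definition of regularity applies to any family of analytic fields $v_G:G^\circ\to T_G$. For a facet $G'$ of $G$, choose $i\in I(G')\setminus I(G)$ and define the *landing map*

$$h(x)=x-\frac{s_i(x)}{a_i^Tv_G(x)}\,v_G(x)\in\operatorname{aff}G'\tag{4.5}$$

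wherever the denominator is nonzero.

**Lemma 4.3.** *Suppose that each landing map has a surjective differential at some point of its domain. Then, for every face $G$, almost every point of $G^\circ$ is regular for the family $(v_G)$.*

*Proof.* We use induction on $\dim G$. A nonzero analytic function on the connected set $G^\circ$ vanishes only on a null set. This applies to the denominator in (4.5). It also applies to a suitable maximal minor of the Jacobian of $h$, multiplied by a power of that denominator. Thus $h$ is defined and is a submersion outside a relatively closed null set. In particular, $v_G\ne0$ almost everywhere, and the preimage under $h$ of a null set is null.

By induction, the relative boundary of $G'$ and the nonregular points of $G'^\circ$ form a null set in $\operatorname{aff}G'$. For each facet $G'$, discard the preimage of this set and the points where $h$ is undefined. A ray from a remaining point $x$ leaves $G$ through some facet, at the corresponding point $h(x)$. Hence $x$ is regular. □

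**Property 4.2.** *Almost every $x_0\in\mathcal C$ is regular for the fields $d_G$.*

*Proof.* We check the hypothesis of Lemma 4.3. Working in $\operatorname{aff}G$, we may assume $G=\overline{\mathcal C}$. Choose $\nu$ with $a_i^T\nu=1$. By Lemma 4.1, as $\tau\to0^+$, the point $h(y+\tau\nu)$ is defined and tends to

$$h_0(y)=y-(q-1)d_{G'}(y),$$

locally uniformly in $y\in G'^\circ$. If $G'$ is a vertex, nothing more is needed.

Otherwise, let $p\in G'^\circ$ minimize $F_{G'}$. With the matrices restricted to $T_{G'}$, the Jacobian of $h_0$ at $p$ is

$$I+(q-1)D_{G'}(p)^{-1}\nabla^2F_{G'}(p).$$

Its eigenvalues are at least one, so $h_0$ has a local inverse. For small $\tau$, Lemma 4.2 applies to $w\mapsto h(h_0^{-1}(w)+\tau\nu)$ on a small ball around $p$. The image of $h$ thus has nonempty interior in $\operatorname{aff}G'$. By Sard's theorem, its differential is surjective somewhere. □

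We also need the *affine scaling* fields of a cost vector $c$. For $q=2$, they are defined by

$$v_G(y)\in T_G,\qquad\nabla^2B_G(y)v_G(y)+c\perp T_G.\tag{4.6}$$

**Property 4.3.** *For almost every $c$, almost every $x_0\in\mathcal C$ is regular for the fields (4.6).*

*Proof.* Again take $G=\overline{\mathcal C}$ and a facet $G'$. For the particular cost $c=a_i$, we have $h(x)=x-s_i(x)e(x)$, where $e(x)$ minimizes $e^T\nabla^2B(x)e$ subject to $a_i^Te=1$.

The terms indexed by $I(G')$ are constant under this constraint, so $B$ can be replaced by $B_{G'}$. Hence $h$ extends analytically to $G'^\circ$, where it is the identity. Its differential is therefore surjective at some nearby $x\in\mathcal C$.

At this $x$, a maximal minor of the Jacobian is a rational function of $c$ that is nonzero at $a_i$. So $h$ is defined at $x$, with surjective differential, for almost every $c$. There are finitely many pairs $(G,G')$, and Lemma 4.3 concludes the proof. □

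### 4.4. The reachable set from an arbitrary point

Some starting points cannot reach every target. For example, a symmetry can confine all runs to a subspace. We show that confinement to an affine subspace is the only obstruction, under the following assumption.

**Assumption 4.1.** *The objective $P$ is a convex polynomial, $M=\nabla^2P$, and $q=2$.*

We use basic facts about complex algebraic varieties, including the following one [6, Ch. 9, §7]. Let $V$ be irreducible and $p\in V$. The limits of the sequences $\lambda_j(x_j-p)$, with $x_j\in V$, $x_j\to p$ and $\lambda_j\in\mathbb C$, form an algebraic cone of the same dimension as $V$. It is called the tangent cone at $p$.

**Property 4.4.** *Under Assumption 4.1, for every $x_0\in\mathcal C$ there is an affine subspace $A$ containing $x_0$ and $x^*$, of dimension $r\le n$, such that:*

*(a) $d(x)$ is parallel to $A$ for all $x\in A\cap\mathcal C$;*

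*(b) the endpoints of the runs of length $r$ from $x_0$ contain a nonempty open subset of $A$.*

*Proof.* **Step 1: an invariant variety.** The field $d$ is rational. It is defined on the set $\Omega\subset\mathbb C^n$ where the slacks and the Hessian determinant are nonzero. The iterate $x_k$ is a rational function of $(\alpha_0,\dots,\alpha_{k-1})$, defined near zero. Let $V_k$ be the Zariski closure of its image. This variety is irreducible, and the iterates obtained with small real stepsizes are Zariski dense in it.

Taking $\alpha_k=0$ gives $V_k\subset V_{k+1}$. A strict inclusion raises the dimension, and $\dim V_k\le k$. If $r$ is the first index with $V_r=V_{r+1}$, then $V=V_r$ has dimension $r\le n$. By density,

$$x+t\,d(x)\in V\qquad(x\in V\cap\Omega,\ t\in\mathbb C).\tag{4.7}$$

Newton's method with exact line search converges to $x^*$, since $F$ has compact level sets and a positive definite Hessian. Hence $x^*\in V$.

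We claim that $V$ is an affine subspace. Its real part $A$ then satisfies (a) by (4.7). Moreover, the map from the $r$ stepsizes to $x_r\in A$ has Zariski dense image, so its Jacobian determinant is not identically zero. It is nonzero at some small positive stepsizes, which gives (b).

The claim is trivial if $r=0$. Otherwise, restrict $F$ to the real part of the affine hull of $V$. At points of $V\cap\mathcal C$, the direction $d$ is parallel to this hull, so it is also the Newton direction of the restriction. The restricted problem thus generates the same variety. We may therefore assume that $V$ lies in no hyperplane, and must prove $V=\mathbb C^n$. By affine invariance, we also assume $x^*=0$ and $\nabla^2F(0)=I$.

**Step 2: extension to facets.** Near the relative interior of a facet $G$, use its slack $\sigma$ and complementary affine coordinates $\xi$. Up to a constant, $F=-\kappa\log\sigma+f$, with $\kappa>0$ and $f=F_G$. The Newton equations become

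$$\begin{aligned}(\kappa+\sigma^2f_{\sigma\sigma})d_\sigma+\sigma^2f_{\sigma\xi}d_\xi&=\kappa\sigma-\sigma^2f_\sigma,\\ f_{\xi\sigma}d_\sigma+f_{\xi\xi}d_\xi&=-f_\xi.\end{aligned}$$

This system is nonsingular at $\sigma=0$. So $d$ extends holomorphically near $G^\circ$, with $d=d_G$ on $G^\circ$ and $d_\sigma=\sigma+O(\sigma^2)$. At the minimizer $p_G$ of $F_G$ on $G$, the extension vanishes. Its Jacobian there is block triangular, with diagonal blocks $1$ and $-I$.

Relation (4.7) remains valid for the extension, because $V\cap\Omega$ is dense in $V$ in the usual topology. Call $G$ *touched* if $G^\circ$ meets $V$. In that case, Newton's method with exact line search for $F_G$, started in $V\cap G^\circ$, stays in $V$. It follows that $p_G\in V$.

**Step 3: translations that preserve $V$.** Let $p$ be either $0$ or the point $p_G$ of a touched facet. Then $d(p)=0$, and the Jacobian $J$ of $d$ at $p$ is invertible. If $v=\lim\lambda_j(x_j-p)$ belongs to the tangent cone $C_p$, then

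$$p+Jv=\lim\,\bigl(x_j+\lambda_jd(x_j)\bigr)\in V.$$

So $p+JC_p$ is a subvariety of $V$ of full dimension, and hence equals $V$. In particular, $V$ is invariant under the homotheties centred at $p$. Consider the linear subspace

$$\Lambda=\{v\in\mathbb R^n\mid V+tv=V\text{ for all }t\in\mathbb C\}.$$

Composing homotheties of reciprocal ratios, centred at $p_G$ and at $0$, shows that $p_G\in\Lambda$ for every touched facet.

**Step 4: normals of touched facets belong to $\Lambda$.** Let $x\in\Lambda\cap\mathcal C$, $w\in V$ and $t\in\mathbb C$. For small $\tau\ne0$, we have $x+\tau w\in V\cap\Omega$. Apply (4.7) with stepsize $\tau t$, subtract $x$ and divide by $\tau$. This gives

$$w+t\,d(x+\tau w)\in V.$$

Letting $\tau\to0$ shows that $d(x)\in\Lambda$.

The solution of $\dot\chi=d(\chi)$ with $\chi(0)=x$ therefore stays in $\Lambda$. It also stays in a compact level set, and satisfies $\nabla F(\chi(t))=e^{-t}\nabla F(x)$. Hence $\chi(t)\to0$. Since $\nabla^2F(0)=I$,

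$$\nabla F(x)=\lim_{t\to\infty}e^t\chi(t)\in\Lambda.$$

Put $b_i=a_i/s_i(0)$, and let $b_G$ be its common value for $i\in I(G)$. As $t\to1^-$, the vector $(1-t)\nabla F(tp_G)$ tends to a nonzero multiple of $b_G$. Thus $b_G\in\Lambda$ for every touched facet.

**Step 5: conclusion.** Call a nonzero real point $w\in V$ *generic* if $b_i^Tw\ne b_j^Tw$ whenever $b_i\ne b_j$. Generic points are Zariski dense in $V$, since $V$ is irreducible and lies in no hyperplane.

The ray from $0$ through a generic point lies in $V$. It leaves $\mathcal C=\{x\mid b_i^Tx>-1\ \forall i\}$ through the relative interior of a facet, which is then touched. Consequently,

$$\min_i b_i^Tw=\min_{G\text{ touched}}b_G^Tw.\tag{4.8}$$

Suppose that $\Lambda\ne\mathbb R^n$, and choose a generic $w\notin\Lambda$. Write $w=w_1+w_2$, with $w_1\in\Lambda$ and $0\ne w_2\perp\Lambda$. The point $w_2+tw_1$ lies in $V$ and is generic for all but finitely many real $t$. Letting $t\to0$ in (4.8), and using Step 4, gives $\min_ib_i^Tw_2=0$. The whole ray through $w_2$ is then feasible, which contradicts boundedness. Hence $\Lambda=\mathbb R^n$ and $V=\mathbb C^n$. □

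## 5. Convergence results

### 5.1. Termination in $n+1$ iterations

**Theorem 5.1.** *Let Assumption 2.1 hold, with any $q\ge1$ and $\mu>0$. For almost every $x_0\in\mathcal C$, every point of $\mathcal C$ is the endpoint of a run of length $n+1$ from $x_0$. In particular, some such run ends at a global minimizer of $F$.*

*Proof.* By Property 4.2, we may assume that $x_0$ is regular. Given $\bar x\in\mathcal C$, let $Z\subset\mathcal C$ be a closed ball centred at $\bar x$. By Property 4.1, the map $z\mapsto x_{n+1}$ satisfies the hypothesis of Lemma 4.2 on $Z$ for all small $\varepsilon$. Hence some $z\in Z$ gives $x_{n+1}=\bar x$. □

**Remark 1.** The proof applies to every regular $x_0$. It gives nonzero directions, and iterates $x_1,\dots,x_n$ as close as desired to $y_1,\dots,y_n$.

### 5.2. Nearly exact line search in linear programming

Let $\alpha_k^*$ be the exact line search stepsize from $x_k$ along $d_k$.

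**Theorem 5.2.** *Let $P(x)=c^Tx$, $M=0$ and $q=2$. For almost every $c$, and then for almost every $x_0\in\mathcal C$, the following holds. For each $\eta\in(0,1)$ there is $\mu_0>0$ such that, for all $\mu\in(0,\mu_0]$, some run satisfies $x_{n+1}=x^*$ and, for $k=0,\dots,n$,*

$$|\alpha_k-\alpha_k^*|\le\eta\alpha_k^*,\tag{5.1}$$

$$F(x_k)-F(x_{k+1})\ge(1-\eta)\bigl(F(x_k)-F(x_k+\alpha_k^*d_k)\bigr)>0.\tag{5.2}$$

*Proof.* By Property 4.3, we may assume that $x_0$ is regular for the fields (4.6). Let $G_k$, $i_k$ and $y_k^0$ be the associated faces, indices and points. By (4.6), $c^Ty_{k+1}^0<c^Ty_k^0$.

Choose $\zeta,\gamma>0$ so that, for $k<n$, any feasible points $x_k,x_{k+1}$ within distance $\zeta$ of $y_k^0,y_{k+1}^0$ satisfy

$$\gamma_k:=c^T(x_k-x_{k+1})\ge\gamma,\qquad s_{i_{k+1}}\bigl(x_k+(1+\eta/2)(x_{k+1}-x_k)\bigr)<0.\tag{5.3}$$

This is possible because $s_{i_{k+1}}$ is positive at $y_k^0$ and zero at $y_{k+1}^0$.

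As $\mu\to0$, we have $\mu d_G\to v_G$ locally uniformly on each $G^\circ$. The exit point of a ray depends continuously on its origin and direction. So, for small $\mu$, the point $x_0$ is regular for the fields $d_G$, with the same faces, and the points (3.2) tend to $y_k^0$. By Remark 1, there are runs with nonzero directions such that

$$x_{n+1}=x^*,\qquad\|x_k-y_k^0\|\le\zeta\quad(k\le n).\tag{5.4}$$

We next bound the barrier along one of these runs. Let $\omega(\mu)>0$ be the supremum of $\min_{i,\,k\le n}s_i(x_k)$ over all of them. Both $d$ and $\nabla F$ are rational in $(x,\mu)$, and $x^*$ is characterized by $\nabla F(x^*)=0$. By the Tarski–Seidenberg theorem, $\omega$ is semialgebraic. A positive semialgebraic function is bounded below near $0^+$ by a power of its argument [3, §2.6]. We can therefore select runs (5.4) with

$$\mu B(x_k)=O(\mu\log(1/\mu))=o(1)\qquad(k\le n).$$

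For $k<n$, put $\varphi(t)=F(x_k)-F(x_k+t\alpha_kd_k)$. Since $B$ is bounded below on $\mathcal C$,

$$\varphi(1)=\gamma_k+o(1),\qquad\varphi(t)\le t\gamma_k+o(1),$$

uniformly over feasible $t$. By (5.3), the maximizer $t^*=\alpha_k^*/\alpha_k$ satisfies

$$1-o(1)\le t^*\le1+\eta/2,\qquad\varphi(t^*)\le(1+\eta/2)\gamma_k+o(1).$$

This yields (5.1) and (5.2) for small $\mu$. The last step ends at the global minimizer, so it is an exact line search step. □

The minimizer satisfies $c^Tx^*-\min_{\overline{\mathcal C}}c^Tx\le\mu\sum_i\kappa_i$ [4]. Under the hypotheses of Theorem 5.2, the linear program can thus be solved to any accuracy by $n+1$ descent steps with a single value of $\mu$.

### 5.3. Arbitrary starting points

**Theorem 5.3.** *Under Assumption 4.1, for every $\mu>0$ and every $x_0\in\mathcal C$, some run of length at most $2n+1$ ends at $x^*$. More precisely, the points reachable from $x_0$ form the intersection of $\mathcal C$ with an affine subspace $A$, and each is reached in at most $2\dim A+1$ iterations.*

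*Proof.* Take $A$ and $r$ from Property 4.4. The case $r=0$ is trivial. By (a), all runs stay in $A$, and $d$ coincides there with the Newton direction of $F|_A$. By (b) and Property 4.2, $r$ steps reach a point that is regular for this restricted problem. By Remark 1, another $r+1$ steps reach any point of $A\cap\mathcal C$, including $x^*$. □

For linear and convex quadratic programs on a polytope, every centering phase of the logarithmic barrier method can therefore be completed exactly in at most $2n+1$ iterations, however much $\mu$ is reduced.

## 6. Examples

### 6.1. The count $n+1$ is optimal

**Theorem 6.1.** *Let $P(x)=c^Tx$, $M=0$, $q=2$ and $\kappa_i=1$. For every $n\ge2$, there exist a polytope with $2n+1$ facets, nonempty open sets $U$ of costs and $X$ of starting points, and $\mu_0,\gamma>0$ with the following property. If $c\in U$, $x_0\in X$ and $\mu\le\mu_0$, every run of length at most $n$ ends at a point whose cost exceeds the optimal value by at least $\gamma$.*

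Such a run cannot end at $x^*$ when $\mu<\gamma/(2n+1)$.

*Proof.* Write $H=\nabla^2B$, so that

$$\mu d=-H^{-1}c-\mu H^{-1}\nabla B.\tag{6.1}$$

Both $H^{-1}$ and $H^{-1}\nabla B$ are bounded on $\mathcal C$, since $H$ is uniformly positive definite and $\nabla B^TH^{-1}\nabla B\le m$.

For $n=2$, use coordinates $(\xi,t)$ and the pentagon with slacks

$$s_1=t+\xi,\quad s_2=t,\quad s_3=t-\xi+1,\quad s_4=t-2\xi+3,\quad s_5=3-t.$$

Its edges have slopes $(m_i)=(-1,0,1,2,0)$. The cost $c_0=(-1,0)$ has the unique optimum $(3,3)$, where $s_3=1$. A direct computation gives

$$-H^{-1}c_0=\frac{(1,\bar m)}{Q(\bar m)},\qquad Q(w)=\sum_i\frac{(w-m_i)^2}{s_i^2},\qquad\bar m=\frac{\sum_im_is_i^{-2}}{\sum_is_i^{-2}}.$$

For small $\tau>0$, set

$$X=(1/3,2/3)\times(2\tau,3\tau),\qquad S=\{(\xi,t)\in\mathcal C\mid\xi>1/3,\ \tau<t<4\tau\}.$$

On $S$, the slacks $s_1,s_4,s_5$ exceed $1/3$. Hence $\bar m\le1+O(\tau^2)$ and $Q(\bar m)\le Q(1)=O(\tau^{-2})$. On $X$ we also have $s_3>1/3$, so $\bar m=O(\tau^2)$.

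Fix a small $\tau\le1/60$, then take $c$ near $c_0$ and $\mu$ small. By (6.1), $d$ has a positive first component on $S$. Its slope is at most $1+\tau/3$ on $S$, and at most $\tau/3$ in absolute value on $X$.

Along a run from $X$, the coordinate $\xi$ can increase by less than $3$. The first step thus ends in $S$, where $s_3<2/3+4\tau$. The second step increases $s_3$ by at most $\tau$. So $s_3\le3/4$ at $x_0$, $x_1$ and $x_2$. This gives a positive cost gap, uniformly for $c$ near $c_0$.

Now assume the result in dimension $n$, with $U$ bounded and $\mu_0\le1$. Add a variable $w\in(0,1)$, with cost in $(K,K+1)$ and initial value in $(1/4,3/4)$. Start the old variables in an open ball whose closure lies in $X$.

The criterion is separable, so the direction in the old variables is unchanged. Initially, the new component satisfies $\mu d_w\le-(K-4)/32$. Feasibility then forces $\alpha_0/\mu\le32/(K-4)$. By (6.1), for large $K$ the old variables are still in $X$ after the first step. The induction hypothesis applies to the next $n$ steps, and the new variable can only add to the cost gap. □

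### 6.2. A quadratic constraint

The linearity of the constraints cannot be dropped. On the unit disk, consider

$$F(x)=c^Tx-\mu\log\sigma(x),\qquad\sigma(x)=1-\|x\|^2,\qquad\|c\|=1,\qquad\mu\le3/4.$$

**Property 6.1.** *Suppose that $0<\sigma(x_0)\le\mu$ and that the angle between $x_0$ and $c$ lies in $[\pi/3,2\pi/3]$. Then Newton's method needs at least $1/(192\mu)$ iterations to reach $x^*$, for any positive stepsizes that preserve strict feasibility.*

*Proof.* Let $c_\perp$ and $d_\perp$ denote the components orthogonal to $x$. The Newton equations give

$$\|d_\perp\|=\frac{\sigma\|c_\perp\|}{2\mu},\qquad-2x^Td=\frac{\sigma(\sigma c^Tx/\mu+2\|x\|^2)}{2-\sigma}\le\frac\sigma\mu(\sigma+2\mu).$$

Put $\ell_k=\|x_{k+1}-x_k\|$ and $\omega_k=\sigma(x_k)+2\mu$. The minimizer lies on $\mathbb Rc$, at distance more than $1/4$ from $x_0$. Let $N$ be the first index with $L=\sum_{k<N}\ell_k\ge1/4$.

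For $k<N$ we have $\|x_k-x_0\|<1/4$, and $\|x_0\|\ge1/2$. Hence $\|c_\perp\|\ge1/2$ at $x_k$, and $\alpha_k\sigma(x_k)\le4\mu\ell_k$. It follows that

$$\omega_{k+1}\le(1+4\ell_k)\omega_k-\ell_k^2.$$

Thus $\omega_k\le3e\mu<9\mu$ for $k<N$. Summing the inequality gives $\sum_{k<N}\ell_k^2\le3\mu+36\mu L\le48\mu L$. By the Cauchy–Schwarz inequality, $N\ge L/(48\mu)\ge1/(192\mu)$. □

## Conclusion

On a polytope, for an analytic convex objective and almost every starting point, the Newton directions of a barrier criterion contain a path of $n+1$ steps to its minimizer. This count is optimal in the worst case for $n\ge2$. For generic linear programs with the logarithmic barrier and small $\mu$, such a path needs only small relative changes to the exact line search stepsizes.

The construction uses the slacks at the target, and we give no bound on the precision that it requires. Two questions remain open. The first is whether descent steps can give a bound in terms of $n$ for every $\mu$. The second is how closely an inexpensive rule, such as a modification of the MM search of [5], can approach these counts without knowing the target.
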